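# Asymptotic regularity of typical cells in the iterated spectral subdivision of a planar quasidisk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar quasidisk, for example a bounded simply connected Lipschitz domain, is cut along the nodal line of a first nonconstant Neumann eigenfunction, and the pieces are cut repeatedly in the same way. We prove that all cells shrink to points, and that asymptotically the cells of eccentricity greater than $J$ occupy at most a fraction $CJ^{-c}$ of the area, with absolute constants. We also prove that in any quasidisk the two nodal domains are exchanged by a quasiconformal reflection of universally bounded distortion.

Keywords: spectral clustering, kernel PCA, Neumann Laplacian, nodal line, quasiconformal map.

## 1 Introduction and results

Spectral clustering splits a data set according to the sign of the first nonconstant eigenfunction of a Laplacian, and obtains more clusters by repeating the step on each piece [14, 9]. When the data is a domain, the natural operator is the Neumann Laplacian of the current piece [17], and the step amounts to kernel PCA with the heat kernel of that piece. The basic question is whether the pieces stay well shaped.

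For ordinary PCA and for 2-means, Szlam [16] showed that outside a small exceptional set the eccentricity of the cells is eventually bounded in terms of the dimension. His experiments suggested that spectral cuts in the plane produce rectangles, and he asked for a kernelized version of his results, especially for the heat kernel. His proofs depend on the cuts being hyperplanes, which makes small cells convex. Nodal lines are curved, and it is not evident even that the cells shrink. Here we give an answer for simply connected planar domains with mild boundary regularity.

A *quasidisk* is the image of the unit disk under a quasiconformal homeomorphism of the plane. All bounded simply connected Lipschitz domains are quasidisks, and so is the snowflake. Write $\mu(U)$ for the first positive Neumann eigenvalue of $U$, and $S=\{(t,y):|y|<1\}$. The first result concerns a single cut.

**Proposition 1.1.** *There is an absolute constant $K$ with the following property. If $U$ is a quasidisk and $u$ is any eigenfunction for $\mu(U)$, there is a $K$-quasiconformal homeomorphism $F:S\to U$ such that $u(F(t,y))$ has the sign of $y$. The two nodal domains are quasidisks.*

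Starting from a quasidisk $A$, we can therefore subdivide indefinitely. If an eigenvalue is multiple, any eigenfunction may be used. There are $2^n$ *cells* at level $n$, and $U_n(x)$ is the one containing $x$. If $x$ lies on a cut, take any nested sequence of cells whose closures contain it.

As in [16], the eccentricity $e(U)$ is the ratio of the larger to the smaller eigenvalue of the covariance matrix of $U$. For nonconvex cells we use a stronger quantity, which also detects necks and spikes. A *crosscut* of $U$ is a simple open arc $\gamma\subset U$ with two distinct ends on $\partial U$. It divides $U$ into two *sides* $P,P'$. Put

$$\theta(\gamma)=\frac{\min(|P|,|P'|)}{(\operatorname{diam}\gamma)^2},\qquad \Theta(U)=\max\Big(2,\ \sup_\gamma\theta(\gamma)\Big).$$

This is finite for a quasidisk, by Ahlfors' three point condition. We will see that

$$e(U)\le C\,\Theta(U)^2,\qquad (\operatorname{diam}U)^2\le C\,\Theta(U)|U|,\qquad \mu(U)|U|\ge 2/\Theta(U).\tag{1}$$

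**Proposition 1.2.** *Let $A$ be a quasidisk.*

*(a) Every cell of level $n$ has diameter at most $C_A\exp(-c_An^{1/5})$, where $C_A,c_A>0$ depend only on $A$.*

*(b) There is a countable set $E$ such that $\liminf_n e(U_n(x))\le C$ for all $x\in A\setminus E$, where $C$ is an absolute constant.*

**Proposition 1.3.** *There are absolute constants $\epsilon,c,C>0$ such that for every quasidisk $A$ and every $J\ge2$,*

$$\limsup_{n\to\infty}\big|\{x\in A:\Theta(U_n(x))>J\}\big|\le CJ^{-\epsilon}|A|.$$

*Moreover, for almost every $x\in A$,*

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\Theta(U_n(x))^\epsilon\le C,\qquad \limsup_{n\to\infty}\frac1n\log\operatorname{diam}U_n(x)\le -c.$$

Some remarks:

1. The constants in Proposition 1.3 do not depend on $A$. By (1) and Szegő's inequality, a typical deep cell has a spectral gap within an absolute factor of the largest possible for its area.
2. Unlike the bounds of [16] for hyperplane cuts, ours are not proved at every large level for a fixed point. We also do not prove convergence to rectangles.
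3. Hamilton, Marzuola and Wu [7] stated the rectangle conjecture for all $p$-Laplacians, and obtained partial results for $p=1$ on nearly rectangular domains. Beck, Canzani and Marzuola [3] treat Dirichlet cuts of perturbed rectangles. We know of no earlier regularity theorem for iterated Neumann cuts of a general domain.
4. A single Neumann nodal line has been located for long convex domains [8] and for some special shapes [2]. The recent hot spots theorems [12, 10] exclude interior critical points; we do not use them. Simple connectivity matters in Proposition 1.1, since with one hole the nodal line can be closed [4].

## 2 Proof of proposition 1.1

We write $C,c$ for positive absolute constants, and $\asymp$ for comparability up to such constants. Standard facts about quasiconformal maps can be found in [1]. Fix $U$ and $u$, and put $\mu=\mu(U)$. Szegő's inequality [15] gives $\mu|U|\le\pi(1.85)^2$, and the Faber–Krahn inequality gives $\lambda_D|U|\ge\pi(2.40)^2$ for the first Dirichlet eigenvalue. Thus

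$$\mu|U|\le C,\qquad \mu\le0.6\,\lambda_D.\tag{2}$$

The first lemma is classical for smooth domains.

**Lemma 2.1.** *The Neumann spectrum of $U$ is discrete, and $u$ is continuous on $\overline U$. Its zero set $Z$ in $U$ is an analytic crosscut with sides $U^\pm=\{\pm u>0\}$.*

*Proof.* A Riemann map $f$ from the disk to $U$ extends quasiconformally to the plane, so $|f'|^2\in L^p$ for some $p>1$. Conformal invariance of energy and Rellich's theorem give discreteness.

The even reflection of $u\circ f$ across the circle solves a Schrödinger equation with an $L^p$ potential, so it is continuous. Locally, its quotient by a positive solution is a harmonic function composed with a homeomorphism [1, Ch. 16]. Near each zero, the zero set therefore consists of an even number of rays separating sectors of alternating sign. The reflection preserves signs and reverses orientation, so it maps no such ray to itself. Hence the zeros on the circle are isolated.

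The zero set in the closed disk is thus a finite graph with all leaves on the circle. A cycle would give $\mu\ge\lambda_D$, so it is a forest. By Courant's theorem it cuts the disk into exactly two parts, so it is a single crosscut without branch points. $\square$

Normalize $u$ so that $\mu\int_{U^\pm}|u|=1$, and let $\sigma$ be $|\nabla u|$ times arclength on $Z$. We will parametrize each side separately, and use $\sigma$ to match the two parametrizations. The device of dividing by a positive solution and changing variables quasiconformally is borrowed from nodal geometry; see [11].

**Lemma 2.2.** *There are a $C$-quasiconformal map $\phi:\mathbb R\times(0,1)\to U^+$ taking $\mathbb R\times\{0\}$ onto $Z$, and a function $s>0$ with $s(t)\asymp s(t')$ for $|t-t'|\le3$, such that the pullback of $\sigma$ has density $\asymp s$. If $v=u\circ\phi$, $\nu$ is the pullback of the measure $\mu u\,dx$, and $\Pi_t=(t,t+1)\times(0,1)$, then*

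$$\sup_{y\le1/2}v(t,y)+\|v\|_{L^2(\Pi_t)}+\|\nabla v\|_{L^1(\Pi_t)}+\nu(\Pi_t)\le Cs(t).$$

*The same holds for $U^-$, with $-u$ and the lower half of $S$.*

*Proof.* By (2) there is $\zeta\in H^1_0(U)$ with $-\Delta\zeta=\mu(1+\zeta)$, $\zeta\ge0$ and $\|\zeta\|_2\le2|U|^{1/2}$. The estimate $\|\zeta\|_\infty\le C|U|^{1/2}\|\Delta\zeta\|_2$ [5, Thm. 8.16] shows that $\psi=1+\zeta$ satisfies $1\le\psi\le C$.

The function $h=u/\psi$ solves $\operatorname{div}(\psi^2\nabla h)=0$, so there is $\tilde h$ with $\nabla\tilde h=\psi^2(\partial_2h,-\partial_1h)$. The map $\tilde h+ih$ is $C$-quasiregular. By Stoilow factorization we can choose $\phi$ as in the statement so that $H=(\tilde h+ih)\circ\phi$ is holomorphic.

Now $\operatorname{Im}H$ is positive and vanishes on the axis. Set $s(t)=H'(t)>0$. Reflection and Harnack's inequality give $\operatorname{Im}H(t',y)\asymp y\,s(t)$ for $|t-t'|\le3$ and $y\le3/4$. Since $|d\tilde h|=\psi\,d\sigma$ on $Z$, this proves the claims about $s$ and $\sigma$, and the pointwise bound on $v$. The remaining bounds on the lower half of $\Pi_t$ follow from (2) and Caccioppoli's inequality

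$$\int_{U^+}\eta^2|\nabla u|^2\le C\int_{U^+}u^2(|\nabla\eta|^2+\mu\eta^2).$$

For the upper half, reflect $v$ evenly across $y=1$. It is then a positive solution of $-\operatorname{div}(\mathcal A\nabla v)=\nu\ge0$ in $\mathbb R\times(0,2)$, with $\mathcal A$ uniformly elliptic. On $(t-1,t+2)\times(\frac14,\frac74)$ the weak Harnack inequality [5, Thm. 8.18] gives $\|v\|_2\le Cs(t)$. Testing with $\eta^2/v$, for a cutoff $\eta$, gives $\|\nabla\log v\|_2\le C$ there. Hence $\|\nabla v\|_1\le Cs(t)$, and testing with a cutoff bounds $\nu$. $\square$

If $g$ is bounded and continuous on $U^+\cup Z$ and has finite energy, then

$$\int_{U^+}(\nabla u\cdot\nabla g-\mu ug)=-\int_Zg\,d\sigma.\tag{3}$$

When $g$ vanishes near the ends of $Z$, this is Green's formula with the weak Neumann condition. In general, multiply by a cutoff in $t$ falling from 1 to 0 on $N\le|t|\le N+1$. These cutoffs have bounded energy, so the error tends to zero as $N\to\infty$. The case $g=1$, taken first, shows that $\sigma(Z)=1$.

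Let $Q(f,g)=\int_U(\nabla f\cdot\nabla g-\mu fg)$ and $u^+=\max(u,0)$. For bounded continuous $f\in H^1(U)$,

$$\int f\,d\sigma=0\quad\Longrightarrow\quad Q(f,f)\ge0.\tag{4}$$

Indeed $Q(u^+,u^+)=Q(u^+,f)=0$ by (3). So we can add a multiple of $u^+$ to make $\int_Uf=0$ without changing $Q(f,f)$.

**Lemma 2.3.** *Let $a(t)=\sigma(\phi((-\infty,t)))$. Then $s(t)\asymp\min(a(t),1-a(t))$, and likewise for $U^-$.*

*Proof.* The upper bound on $s$ is immediate from Lemma 2.2. For the lower bound, fix $t$, and assume by symmetry that $a=a(t)\le1/2$. Define $g$ on $Z$ by $g(\phi(t'))=(1-a(t')/a)_+$. Then $\int g\,d\sigma=a/2$.

Extend $g$ to each side so that it is independent of $y$ in the chart of that side. In either chart, the density of $\sigma$ on the support of $g$ is at most $Ca$, because it is comparable to the mass of the unit interval on its left. So $|g'|\le C$ and $\int|g'|=1$. Therefore $\int_U|\nabla g|^2\le C$. Put $\bar g=g-a/2$.

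In the chart $\phi$, let $\chi$ equal 1 to the left of $\Pi_t$ and 0 to its right, and be linear in between. Then

$$Q(\chi u^+,\chi u^+)=\int_{U^+}u^2|\nabla\chi|^2\le Cs(t)^2.$$

Both $\chi u^+$ and $\bar g$ have $\sigma$-mean zero. By (4) we may apply Cauchy–Schwarz to $Q$, which gives $|Q(\chi u^+,\bar g)|\le Cs(t)$. On the other hand, by (3),

$$Q(\chi u^+,\bar g)=-\int\chi\bar g\,d\sigma+\int_{U^+}\nabla\chi\cdot(u\nabla\bar g-\bar g\nabla u),$$

and the last integral is $O(s(t))$ by Lemma 2.2. Finally,

$$\int\chi\bar g\,d\sigma\ge\frac a2-\frac a2\big(a+Cs(t)\big)\ge\frac a4-Cs(t).$$

So $a\le Cs(t)$. $\square$

*Proof.* (Of Proposition 1.1) Parametrize $Z$ by $\xi=\log\frac a{1-a}$. By Lemma 2.3, $d\xi/dt\asymp1$ in both charts. Replace $(t,y)$ by $(\xi(t),y)$ in each. The charts now agree on the axis, and together they form a $K$-quasiconformal map $F$.

Identify $S$ conformally with the disk, so that the axis becomes a diameter. Then $F$ is a quasiconformal map between quasidisks, and so extends to the plane. Half-disks are quasidisks, and hence so are $U^\pm$. $\square$

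The estimates of Lemma 2.2 hold for both halves of $F$, with $s(t)=e^{-|t|}$.

## 3 Proof of proposition 1.2

A nodal line can run lengthwise down a thin arm of a cell and make it thinner. As in [16], we follow a thin feature backwards through the ancestors of the cell. Proposition 1.1 shows that each cut narrows it by a bounded factor. We then show that such a cut either divides the area in bounded ratio, or uses up another thin arm.

For a cell $U$ we keep the notation $u,Z,F$, and put

$$T=1/\mu(U),\qquad w=\operatorname{dist}(F(0,0),\partial U).$$

Thus $\int_{U^\pm}|u|=T$. Testing the equation with truncations of $u$ gives

$$\int_{\{a<u<b\}}|\nabla u|^2\le b-a\qquad(0\le a<b).\tag{5}$$

Statements made for $U^+$ also hold for $U^-$.

**Lemma 3.1.** *Let $R\subset U^+$ be open, let $u\le\lambda$ on $U\cap\partial R$, and let $\theta\ge1$. Either $\int_Ru\le(\lambda+\theta)|R|$, or $U$ has a crosscut $\gamma\subset R$ on which $u$ is a constant greater than $\lambda$, and whose side not containing $Z$ has area greater than $\theta(\operatorname{diam}\gamma)^2$.*

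*Proof.* For $r>\lambda$, let $a(r)=|R\cap\{u>r\}|$, and let $\ell(r)$ be the length of $R\cap\{u=r\}$. The coarea formula, (5) and Cauchy–Schwarz give $\ell^2\le-a'$ almost everywhere.

For almost every $r$ this level set consists of crosscuts and loops, where a loop may touch $\partial U$ at one point. Since $U$ is simply connected, each point of $R\cap\{u>r\}$ is separated from $Z$ by one of these curves. A loop encloses area less than the square of its length. So if the second alternative fails, $a\le\theta\ell^2\le-\theta a'$. Integrating gives $\int_\lambda^\infty a\le\theta|R|$. $\square$

Apply this to the smaller child, with $\lambda=0$ and $\theta=\Theta(U)$. Together with (2), it gives

$$c|U|\le T\le\Theta(U)\min(|U^+|,|U^-|).\tag{6}$$

**Lemma 3.2.** *Let $x\in U$ and $U\not\subset B(x,D)$. Suppose $\theta\ge2$, and $\theta(\gamma)\le\theta$ for all crosscuts $\gamma\subset B(x,D)$. Then $D\le C\sqrt{\theta|U|}$ and $D\le C\sqrt T\log\theta$.*

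*Proof.* For $0<r<D$, let $a(r)$ be the smaller of $|U\cap B(x,r)|$ and $|U\setminus B(x,r)|$. Then $|a'(r)|=\sum\ell_i$ almost everywhere, where the $\ell_i$ are the lengths of the arcs of $U\cap\partial B(x,r)$. A point of $U$ inside the circle and a point outside are separated by one of these arcs. Measuring such pairs gives $a|U|/2\le|U|\,\theta\sum\ell_i^2$. Hence $|(\sqrt a)'|\ge c/\sqrt\theta$.

Let $r_0$ be the median on $U$ of the distance to $x$. The Poincaré inequality implies exponential concentration of Lipschitz functions [6], so $a(r)\le C|U|e^{-c|r-r_0|/\sqrt T}$. One of $(0,D/4)$ and $(3D/4,D)$ is at distance at least $D/4$ from $r_0$, and $a$ is monotone there. So

$$D\le C\sqrt{\theta|U|}\,e^{-cD/\sqrt T}.$$

Both claims follow, using $|U|\le CT$. $\square$

The covariance matrix of $U$ has eigenvalues at most $T$, by the Poincaré inequality. Its determinant is at least $(|U|/4\pi)^2$, the value for an ellipse. Hence

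$$e(U)\le(4\pi T/|U|)^2,\tag{7}$$

and (1) follows from (6), (7) and Lemma 3.2.

We next record how $F$ distorts distances. It extends homeomorphically to the closure of $S$, including its two ends. Write $[z,z']$ for a hyperbolic geodesic of $S$, identify $t$ with $(t,0)$, and put $\delta(z)=\operatorname{dist}(F(z),\partial U)$.

- (G1) On a hyperbolic disk of fixed radius about $z$, we have $\delta\asymp\delta(z)$. The image of the disk has diameter $\asymp\delta(z)$ and area $\asymp\delta(z)^2$.
- (G2) If a curve $\gamma$ in $U$ joins $F(z)$ to $F(z')$, where the ends may lie on the boundary, then $\operatorname{diam}F[z,z']\le C\operatorname{diam}\gamma$.
- (G3) For each integer $j$ there are points $q_j^\pm=(t_j^\pm,\pm1)$ with $|t_j^\pm-j|\le1/4$ and $\operatorname{diam}F[j,q_j^\pm]\le C\delta(j)$.

For conformal maps these are Koebe's theorem, the Gehring–Hayman theorem for diameters, and the existence of a short ray to an arc of large harmonic measure [13, Chs. 1, 4]. They pass to $F$ because a $K$-quasiconformal self-map of the disk is uniformly quasisymmetric after normalization, and keeps geodesics within bounded distance of geodesics.

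The *abscissa* of $F(t,y)$ is $t$. Given an integer $M\ge1$, let $R^\pm$ be the side of the crosscut $F[q^\pm_{-M},q^\pm_M]$ not containing $Z$. All abscissas in $R^\pm$ lie in $(-M-1,M+1)$.

**Lemma 3.3.** *There are absolute constants $M$ and $L_0\ge2$, and for each $L\ge L_0$ a number $\Lambda$, such that the following hold.*

*(a) If a crosscut $\gamma$ of $U^+$ has both ends in $\overline Z$, the region between $\gamma$ and $Z$ has area less than $L(\operatorname{diam}\gamma)^2$.*

*(b) Let $\gamma$ be a crosscut of $U^+$ from $F(t)\in Z$ to $\partial U$. Let $j$ be an integer within $2M+1$ of the abscissa of some point of $\overline\gamma$. Then $\gamma\cup F[t,q_j^-]$ is a crosscut of $U$ with squared diameter at most $L(\operatorname{diam}\gamma)^2$.*

*(c) If $T>\Lambda w^2$, then each of $R^+,R^-$ contains a side $P$ of a crosscut $\gamma$ of $U$ with $|P|\ge L^3(\operatorname{diam}\gamma)^2$.*

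*Proof.* We begin with (c), which fixes $M$ independently of $L$. Since $\nu(\Pi_t)\le Ce^{-|t|}$, there is an absolute $M_0$ such that at least half of $\int_{U^+}u$ comes from abscissas in $[-M_0,M_0]$. By the bound on $\nabla v$, there are $t_1\in(-M_0-1,-M_0)$ and $t_2\in(M_0,M_0+1)$ with $v\le C$ on the vertical segments above them.

Let $R=F((t_1,t_2)\times(\frac12,1))$. Then $u\le C$ on $U\cap\partial R$, and by (G1),

$$T/2\le\int_Ru+Cw^2.$$

Take $M$ so large that $R\subset R^+$. By (G1)–(G3), the crosscut bounding $R^+$ has diameter at most $Cw$. So either $P=R^+$ works, or $|R|\le CL^3w^2$. In the second case Lemma 3.1, with $\theta=L^3$, either supplies $P$ or gives $T\le CL^6w^2$. This proves (c).

Part (a) follows from (G2), since the axis is a geodesic.

For (b), let $F(z)$ be the given point of $\overline\gamma$. Vertical segments are geodesics perpendicular to the axis, so $[t,z]$ contains a point $z'$ at bounded hyperbolic distance from $j$. By (G2), both $\operatorname{diam}F[t,z']$ and $\delta(z')$ are at most $C\operatorname{diam}\gamma$. By (G1) and (G3), the path from $t$ through $z'$ and $j$ to $q_j^-$ has image of diameter at most $C\operatorname{diam}\gamma$. Now apply (G2) again. $\square$

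Fix $L\ge L_0$. From now on constants may depend on $L$. Call $U$ *thin* if $T>\Lambda w^2$, and *fat* otherwise. By (6) and (G1) there is $p>0$ such that

$$T\asymp|U|\asymp w^2\quad\text{and}\quad|U^\pm|\ge p|U|\qquad\text{for fat }U.\tag{8}$$

A *pocket* of $U$ is a side $P$ of a crosscut $\gamma$ with $|P|\ge L(\operatorname{diam}\gamma)^2$. It need not be the smaller side. Its *weight* is the largest integer $i\le3$ with $|P|\ge L^i(\operatorname{diam}\gamma)^2$, and its *arc* is the open arc of $\partial U$ that bounds it together with $\overline\gamma$.

A *family* is a finite set of disjoint pockets; their arcs are then disjoint too. Let $\Phi(U)$ be the supremum of the total weights of families. The large side of a tiny crosscut shows that $\Phi\ge3$, and Lemma 3.3(c) shows that $\Phi\ge6$ for thin cells.

A *marker* for a family is a crosscut whose ends lie on none of its arcs. A family in a child of $U$ *covers* the cut $Z$ if $Z$ is contained in one of its arcs.

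**Lemma 3.4.** *Let $\mathcal F'$ be a family in a child of $U$. Suppose that it has weight greater than 3, or comes with a marker $\gamma'$ such that $\theta(\gamma')\ge L$. Then there is a family $\mathcal F$ in $U$ and, if $\gamma'$ is given, a marker $\gamma\supset\gamma'$ whose sides contain those of $\gamma'$, with these properties.*

*(a) If $\mathcal F'$ covers $Z$, all crosscuts are unchanged. The covering pocket gains $Z$ and the other child, and the other pockets stay the same.*

*(b) Otherwise $(\operatorname{diam}\gamma)^2\le L(\operatorname{diam}\gamma')^2$, and the weight decreases by at most 2. If $U$ is thin, the weight increases by at least 1.*

*Proof.* Let the child be $U^+$. First, no pocket of $\mathcal F'$ has both ends in $\overline Z$. By Lemma 3.3(a) its arc would contain $\partial U^+\setminus\overline Z$, and the same lemma would then exclude both a second pocket and $\gamma'$. The marker does not have both ends in $\overline Z$ either.

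In case (a) no crosscut ends on $Z$, so all are crosscuts of $U$, and the claim is clear.

In case (b), pockets with no end on $Z$ are pockets of $U$, and we keep them. Every other pocket has exactly one end on $Z$, and its arc contains an end of $Z$. So there is at most one *left* pocket, ending at $F(t_1)$, and at most one *right* pocket, ending at $F(t_2)$. The marker may end at a point $F(t_0)$. Those of these numbers that exist satisfy $t_1\le t_0\le t_2$.

Define $j(t)=\lfloor t\rfloor$ for $|t|\ge M$, and $j(t)=M$ otherwise. This function is nondecreasing, and $|j(t)|\ge M$. If $U$ is fat, extend the three crosscuts by Lemma 3.3(b), with $j_i=j(t_i)$. As $j_1\le j_0\le j_2$, the added geodesics do not cross. So the pockets stay disjoint, and the marker remains a marker. Each extended pocket loses at most 1 in weight; discard it if its weight reaches 0.

If $U$ is thin, extend the marker in the same way, and treat the right pocket as follows.

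- If its crosscut lies in $\{t<-M-1\}$, the pocket contains $R^+$. Replace it by the pocket of weight 3 inside $R^+$.
- Otherwise extend it with $j_2=\max(j(t_2),M)$, which Lemma 3.3(b) allows.

Treat the left pocket symmetrically, with $j_1=\min(j(t_1),-M)$. At most one of the two contains $R^+$. The order of the $j_i$ is preserved, and the total loss is again at most 2. No pocket now meets $R^-$, and the marker does not end on the arc of $R^-$. So we can add the pocket of weight 3 inside $R^-$. $\square$

We call this passage from child to parent *lifting*. It shows that

$$\Phi(U^\pm)\le\Phi(U)+2,\qquad\Phi(U^\pm)\le\Phi(U)\ \text{ if $U$ is thin}.\tag{9}$$

We also have

$$\Phi(U^+)+\Phi(U^-)\le\Phi(U)+12.\tag{10}$$

To see this, take a family in each child, and remove from each the at most two pockets whose arcs contain an end of $Z$. By Lemma 3.3(a), what remains is a family in $U$.

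Below, $U_m\supset\dots\supset U_n$ denotes a chain of successive cells with $\Phi(U_m)<\infty$. Put $\Psi=\Phi+\log\Theta$.

**Lemma 3.5.** *Suppose $k$ of the cells $U_m,\dots,U_{n-1}$ are fat, and let $N=\Phi(U_m)+3k$. If a crosscut $\gamma$ of $U_n$ has $\theta(\gamma)\ge L^{N+1}$, then*

$$\theta(\gamma)\le L^N\Theta(U_m),\qquad\operatorname{dist}(\gamma,\partial U_m)\le|U_n|^{1/2}.$$

*In particular, $\Psi(U_n)\le C(\Psi(U_m)+k)$.*

*Proof.* Lift the empty family with marker $\gamma$ repeatedly. Suppose we have reached $U_i$ after $k'$ lifts to fat cells and $b$ uncovered lifts to thin cells. The weight is at least $b-2k'$. By (9), it is at most $\Phi(U_m)+2(k-k')$. So $b+k'\le N$, and the squared diameter of the marker has grown by a factor of at most $L^N$.

The marker therefore still has $\theta\ge L$, and we can continue up to $U_m$. There it is a crosscut containing $\gamma$, with $\theta\ge L^{-N}\theta(\gamma)$ and with squared diameter at most $L^N|U_n|/\theta(\gamma)\le|U_n|$. $\square$

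It remains to show that thin cells make progress. A *run* is a chain of thin cells with the same value of $\Phi$. When a family of maximal weight is lifted along a run, its weight cannot increase. So it stays maximal and covers every cut.

**Lemma 3.6.** *In a run, $|U_n|\le2|U_m|\exp\big(-c(n-m)/\Psi(U_m)^2\big)$.*

*Proof.* Write $\Psi=\Psi(U_m)$. By Lemma 3.5, $\log\Theta\le C\Psi$ along the run. Fix a small $\eta\le1/2$. It suffices to show that a part of the run on which the area keeps at least $1-\eta$ of its initial value has at most $C\Psi^2$ steps.

Lift a maximal family from the last cell of this part. Label each step $j$ by the pocket that covers $Z_j$, the cut of $U_j$. There are at most $\Psi$ labels. By (6), the numbers $T_j=1/\mu(U_j)$ vary by a factor of at most $e^{C\Psi}$. So it is enough to prove that $T_i\ge2T_j$ when $i<j$ are consecutive steps with the same label.

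Let $V$ be the child of $U_j$ other than $U_{j+1}$. Let $u$ be the normalized eigenfunction of $U_j$, taken positive on $V$. Apply Lemma 3.1 with $R=V$, $\lambda=4T_j/|U_j|$ and $\theta=L^3$. The first alternative would give $T_j\le\eta(4T_j+L^3|U_j|)$, which contradicts (6) for small $\eta$. So there is a pocket $P\subset V$ of weight 3, with $u>\lambda$ on its crosscut.

In the family in $U_j$, replace the pocket containing $V$ by $P$. The new family is still maximal, so its lifts cover all the earlier cuts. The cuts strictly between $i$ and $j$ are covered by the other pockets. Hence $P$ is a pocket of $U_{i+1}$, and $Z_j$ is a crosscut of $U_{i+1}$ with side $V$. The other pockets do not cover $Z_i$, so $Z_i$ lies in the arc of $P$.

Define $f$ on $U_i$ by

$$f=1\ \text{ on }U_{i+1}\setminus V,\qquad f=(1-u/\lambda)_+\ \text{ on }V\setminus P,\qquad f=0\ \text{ elsewhere}.$$

It is continuous and vanishes near $Z_i$. By (5) its energy is at most $1/\lambda$, while $\int f^2\ge|U_{j+1}|\ge|U_j|/2$. So (4), applied in $U_i$, gives $T_i\ge\lambda|U_j|/2=2T_j$. $\square$

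**Lemma 3.7.** *If a run leads from $U$ to $V$, then $U$ has a pocket $P(V)$ whose crosscut lies in $V$, with $|P(V)|\le\Theta(U)|V|$. Any disjoint collection of such cells $V$, each of area at most $a=|U|/(4\Phi(U)\Theta(U))$, has total area at most $|U|/2$.*

*Proof.* A maximal family in $V$ has at least two pockets, and it lifts to $U$ with the same crosscuts. One of the lifted pockets has area at most $|U|/2$, and hence at most $\Theta(U)(\operatorname{diam}\gamma)^2$, where $\gamma$ is its crosscut. Since $L(\operatorname{diam}\gamma)^2\le|V|$, it serves as $P(V)$.

For the second claim we may take the collection finite. The pockets $P(V)$ have disjoint crosscuts and area less than $|U|/2$, so any two are nested or disjoint. The maximal ones form a family, so there are at most $\Phi(U)$ of them. If $P(V')\subsetneq P(V)$, then $V'\subset P(V)$, because $V'$ is connected and misses the crosscut of $P(V)$. The total area is thus at most $\Phi(U)(\Theta(U)+1)a\le|U|/2$. $\square$

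*Proof.* (Of Proposition 1.2) (a) Take $L>\max(L_0,\Theta(A))$, so that constants now depend on $A$. Every pocket of $A$ has more than half the area, so $\Phi(A)=3$. Consider a chain $A=U_0\supset\dots\supset U_n$ with $n$ large, and let $r=\lceil n^{1/5}\rceil$.

Suppose the chain has more than $r$ fat cells. The $(r+1)$st has area at most $(1-p)^r|A|$ by (8), and $\log\Theta\le Cr$ by Lemma 3.5. By Lemma 3.2 and (8), its diameter is at most $Cr(1-p)^{r/2}$.

Otherwise $\Psi\le Cr$ along the chain, and by (9), $\Phi$ decreases at most $Cr$ times. So the chain contains a run of length at least $cn/r$. By Lemma 3.6 and (1),

$$(\operatorname{diam}U_n)^2\le C\exp(Cr-cn/r^3).$$

Both cases give (a).

(b) Take $L=L_0$, so that all constants are absolute. Every cell with closure in $A$ has $\Phi<\infty$. Indeed, its boundary consists of finitely many subarcs of earlier cuts, and by Lemma 3.3(a) the arc of each pocket must contain an endpoint of one of them. By (a), $U_n(x)$ is such a cell for each $x\in A$ and all large $n$.

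If infinitely many $U_n(x)$ are fat, (7) and (8) give the claim. If not, then by (9) the chain ends in an infinite run, starting from some cell $U$ with $\Phi(U)<\infty$. The crosscuts of the pockets $P(U_n(x))$ shrink to $x$, and the areas of these pockets tend to 0. As $U$ is a Jordan domain, the pockets themselves shrink to $x$. Distinct points $x$ thus give disjoint pockets, so at most $\Phi(U)$ points arise from $U$. There are only countably many cells $U$. $\square$

## 4 Proof of proposition 1.3

Take $L=L_0$. Let $U_0$ now be any cell with $\Phi(U_0)<\infty$, and put $\Psi_0=\Psi(U_0)$. Choose $X$ uniformly in $U_0$, and let $U_0\supset U_1\supset\cdots$ be the cells containing it. Given $U_n$, the point $X$ is uniform in $U_n$, so this is a Markov chain. We show by a drift argument that it returns quickly to cells with bounded $\Psi$.

**Lemma 4.1.** *If $W$ is the first $n\ge0$ for which $U_n$ is fat, then $(\mathbb EW^3)^{1/3}\le C\Psi_0^4$.*

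*Proof.* Before time $W$ we have $\Psi\le C\Psi_0$, and by (9) the chain consists of at most $\Phi(U_0)$ runs. By Lemma 3.6, a run that continues for $C\Psi_0^3$ steps beyond a cell $U$ reaches area at most $|U|/(4\Phi(U)\Theta(U))$. By Lemma 3.7, this has conditional probability at most $1/2$. So the length of each run is dominated by $C\Psi_0^3$ times a geometric random variable. $\square$

Almost surely, then, the chain contains infinitely many fat cells $V_1\supset V_2\supset\cdots$.

**Lemma 4.2.** *There is an absolute $\Psi_*$ such that the least $\kappa\ge2$ with $\Psi(V_\kappa)\le\Psi_*$ satisfies $\mathbb P(\kappa>k)\le Ce^{\Psi_0-ck}$.*

*Proof.* Write $\Phi_k=\Phi(V_k)$. By (10), one child of $V_k$ has $\Phi\le\Phi_k/2+6$. By (8), it is chosen with probability at least $p$. Thin steps do not increase $\Phi$. Hence

$$\mathbb E\big[e^{\beta\Phi_{k+1}}\mid V_k\big]\le(1-p)e^{\beta(\Phi_k+2)}+e^{\beta(\Phi_k/2+6)}.$$

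For a small absolute $\beta\in(0,1)$, the right side is at most $(1-p/2)e^{\beta\Phi_k}$ whenever $\Phi_k$ exceeds an absolute constant $\Phi_*$. So from $V_k$, the probability that $\Phi$ stays above $\Phi_*$ through $i$ more fat cells is at most $e^{\beta\Phi_k}(1-p/2)^i$.

Now suppose $\Phi_k\le\Phi_*$, and let $F$ and $w$ refer to $V_k$. By (8), with conditional probability at least $c$, the point $X$ lies within $w/2$ of $F(0,0)$. Assume that it does. Let $V=V_{k+k_0}$, where $k_0$ is a large absolute constant. By (8), both $|V|$ and $1/\mu(V)$ are at most $C(1-p)^{k_0}w^2$.

A crosscut of $V$ inside $B(X,w/4)$ is at distance at least $w/4>|V|^{1/2}$ from $\partial V_k$. By Lemma 3.5, it has $\theta\le\theta_*:=L^{\Phi_*+3k_0+1}$. If $V$ were not contained in $B(X,w/4)$, Lemma 3.2 would give

$$w/4\le C(1-p)^{k_0/2}\,w\log\theta_*,$$

which is false for large $k_0$. Thus $\Theta(V)\le\theta_*$, and

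$$\Psi(V)\le\Psi_*:=\Phi_*+2k_0+\log\theta_*.$$

Divide the sequence of fat cells into trials. In each trial, wait until $\Phi\le\Phi_*$, and then wait for $k_0$ more fat cells. Each trial ends with $\Phi\le\Phi_*+2k_0$, and with conditional probability at least $c$ it ends with $\Psi\le\Psi_*$. The lengths of the trials have uniform conditional exponential tails, apart from a factor $e^{\Psi_0}$ for the first. The bound follows. $\square$

*Proof.* (Of Proposition 1.3) Let $\tau\ge1$ be the time at which the chain reaches $V_\kappa$, and put $Y_0=\sum_{n<\tau}\Theta(U_n)^\epsilon$.

For $k\ge1$, consider the cells from $V_k$ up to but excluding $V_{k+1}$; for $k=0$, take those before $V_1$. They contribute to $Y_0$ only if $\kappa>k$. By Lemma 3.5 they have $\Psi\le C(\Psi_0+k)$. By Lemma 4.1 their number has conditional $L^3$ norm at most $C(\Psi_0+k)^4$. Therefore

$$(\mathbb EY_0^3)^{1/3}\le C\sum_{k\ge0}\mathbb P(\kappa>k)^{1/3}\,e^{C\epsilon(\Psi_0+k)}(\Psi_0+k)^4.$$

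By Lemma 4.2, for a small absolute $\epsilon$ this is finite and bounded in terms of $\Psi_0$.

Restart the construction at $U_\tau$, and continue. This divides the chain into excursions with sums $Y_0,Y_1,\dots$. Each excursion after the first starts at a fat cell with $\Psi\le\Psi_*$. So for $i\ge1$, the conditional expectation of $Y_i^3$ given the past is at most an absolute constant. Note also that $Y_i$ is at least the length of its excursion.

If time $n$ belongs to an excursion that starts at time $m$ and has sum $Y$, then $\Theta(U_n)^\epsilon\le Y\le Y^3/(n-m+1)^2$. Summing over $m$ gives

$$\mathbb E\,\Theta(U_n)^\epsilon\le\frac{\mathbb EY_0^3}{(n+1)^2}+C.$$

By Markov's inequality, the first claim holds with $U_0$ in place of $A$.

The strong law for martingales with bounded increment variances gives $\limsup_N N^{-1}\sum_{i<N}Y_i\le C$ almost surely. The first $N$ levels lie in the first $N$ excursions, which proves the second claim in $U_0$. It also follows that excursion $i$ starts by time $Ci$ for all large $i$. By (8) and (1), its first cell has squared diameter at most $C(1-p)^{i-1}|U_0|$. This proves the third claim in $U_0$.

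Finally, by Proposition 1.2(a), the maximal cells with closure in $A$ partition $A$ up to a null set. Each has $\Phi<\infty$, so the above applies to it, with the same absolute constants. The almost everywhere statements follow at once. The area bound follows by summing over these cells and using the reverse Fatou lemma. $\square$

## 5 Conclusions and further work

Iterated Neumann bisection of a planar quasidisk produces cells that shrink to points, and the shapes of typical deep cells obey bounds independent of the initial domain. Several questions are left open:

1. Is $\limsup_n\Theta(U_n(x))$ bounded by an absolute constant outside a small exceptional set? Our argument allows a long sequence of fat cells to narrow the same arm, and shows only that this is rare.
2. Do the cells of a generic domain converge to rectangles almost everywhere?
3. If $A$ has finitely many holes, are all cells eventually simply connected?
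4. Do Propositions 1.2 and 1.3 hold in higher dimensions, where the proof of Proposition 1.1 is unavailable?
5. For a graph Laplacian built from a finite sample of $A$, for how many levels do these bounds persist?
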